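# A Short Proof of the $O(\sqrt{\log n})$ Approximations for Min UnCut, Min 2CNF Deletion, and Directed Cut Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agarwal, Charikar, Makarychev and Makarychev gave randomized $O(\sqrt{\log n})$-approximation algorithms for MIN UNCUT, MIN 2CNF DELETION, and DIRECTED SPARSEST CUT with uniform demands. They obtained the same ratio for DIRECTED BALANCED SEPARATOR when the balance is a constant and may be relaxed. We give a short, self-contained proof of all four results.

The proof does not use the structure theorem of Arora, Rao and Vazirani, which instead follows from it. Every vertex receives a number, given by one formula in one Gaussian vector, and the solution is read off from these numbers. The only Gaussian estimates needed are the tail bound and the density bound in one dimension.

### Keywords

Semidefinite programming, Gaussian rounding, Lipschitz envelope, Min 2CNF Deletion, directed cuts

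## 1. INTRODUCTION

We give a new proof of the four $O(\sqrt{\log n})$ approximation guarantees of Agarwal, Charikar, Makarychev and Makarychev [1]. They are stated below as Theorems 2.1, 3.1, 5.1 and 5.2.

Each of the four problems has a semidefinite relaxation whose solution is a family of vectors $v_i$ such that
$$\rho(i,j)=|v_i-v_j|^2$$
satisfies the triangle inequality. We round all four relaxations with the function
$$f(i)=\min_k\ \bigl\{\rho(i,k)+\sigma\langle g,v_k\rangle\bigr\}, \tag{1}$$
where $g$ is a Gaussian vector and $\sigma$ is of order $1/\sqrt{\log n}$. Being a minimum of shifted distance functions, $f$ is 1-Lipschitz with respect to $\rho$. Since $\sigma$ is small, the minimum is attained near $i$. Consequently, if $i$ and $j$ are far apart, then $f(i)-f(j)$ grows at rate $\Omega(\sigma)$ as $g$ moves in the direction $v_i-v_j$, and so it has density $O(1/\sigma)$. This is Lemma 4.2, from which all four results follow.

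The original proof has two layers. The first is the structure theorem of Arora, Rao and Vazirani (ARV) [3], in the form due to Lee [11]. It finds two large sets at distance $\Omega(1/\sqrt{\log n})$ by chaining random matchings. The second layer, used for MIN UNCUT and MIN 2CNF DELETION, derives symmetric, weighted and directed versions of that theorem. It then grows regions around the separated sets and recurses on the remaining vertices, making sure that their volume decays geometrically.

The simplest proofs of the first layer that we know are those of Rothvoss [17] and of Barak and Steurer [4]. They follow the expected maximum of the Gaussian projection over neighborhoods of growing radius. They need random matchings, an induction on the radius, and concentration of Gaussian maxima. Chains of matchings also underlie the algorithms of Sherman [18] and Kolmogorov [10], and the recent embedding of Euclidean metrics into the line by Spalding-Jamieson [19]. Separation guarantees for each individual far pair were obtained in [7, 2, 5] by building on the ARV argument. Our proof replaces both layers. It has no matchings, chaining, concentration of measure, reweighting or recursion.

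Several ingredients come from earlier work.

- The relaxations and the directed distance $d$ are those of [1]. The sweep over level sets and the dense-ball case in Section 5 are standard [12, 3, 1].
- Formula (1) is the classical Lipschitz envelope, as in McShane [13]. It can be viewed as a version of the neighborhood maxima of [17, 4] in which a penalty replaces the radius.
- Miller, Peng and Xu [15] minimize distances shifted by independent exponential variables. Mendel [14] applies scalar Lipschitz extension to Gaussian projections. For a different partitioning problem, Hajiaghayi [9] gives each vertex an entropy-regularized distribution on nearby points and studies its response to perturbations.
- Fixing all but one random coordinate and using monotonicity in the last is familiar from the isolation lemma [16].

Sections 2 and 3 introduce the two constraint satisfaction problems and their relaxation. Section 4 proves the main lemma and Theorems 2.1 and 3.1. Section 5 treats the directed cut problems and recovers the ARV theorem. The integrality gap for MINIMUM MULTICUT in [1] is a separate result, which we do not revisit.

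Constraints and edges may carry nonnegative weights. Like [1], we ignore numerical precision in solving semidefinite programs and sampling Gaussians. Our guarantees hold in expectation or with probability $1/2$, in expected polynomial time. Taking the best of several truncated runs gives the same asymptotic ratios with high probability in polynomial time.

## 2. APPROXIMATING MIN UNCUT

DEFINITION 1 (MIN UNCUT). *An instance is a weighted list of equations $b_i\oplus b_j=0$ or $b_i\oplus b_j=1$ in $n$ boolean variables. We seek an assignment for which the violated equations have the least total weight.*

THEOREM 2.1. *MIN UNCUT has a randomized polynomial-time algorithm whose expected cost is at most $64\sqrt{\ln 2n}$ times the optimum.*

Index the literals by $V=\{\pm1,\dots,\pm n\}$, with $b_{-i}=\bar b_i$. Each equation says that two literals $b_i$ and $b_j$ are equal. Replace it by the clauses $b_i\to b_j$ and $b_j\to b_i$, each with the weight of the equation. Exactly one of these clauses fails if the equation fails, and neither fails otherwise. Theorem 2.1 is therefore a special case of Theorem 3.1 below.

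The idea of the rounding is easiest to see in this case. The relaxation provides unit vectors with $v_{-i}=-v_i$, and pays $\rho(i,j)/4$ for the equation $b_i=b_j$. Hyperplane rounding [8] compares $\langle g,v_i\rangle$ with $\langle g,v_{-i}\rangle$. It violates the equation with probability about $\sqrt{\rho(i,j)}$, which is too much when $\rho(i,j)$ is small.

We compare $f(i)$ with $f(-i)$ instead. Since $f$ is 1-Lipschitz, the equation can fail only when $|f(i)-f(-i)|\le2\rho(i,j)$. The points $i$ and $-i$ are far apart, so by the density bound this has probability $O(\sqrt{\log n})\,\rho(i,j)$.

## 3. APPROXIMATING MIN 2CNF DELETION

DEFINITION 2 (MIN 2CNF DELETION). *An instance is a weighted list of clauses in $n$ boolean variables, each a disjunction of two literals. We seek an assignment for which the violated clauses have the least total weight.*

THEOREM 3.1. *MIN 2CNF DELETION has a randomized polynomial-time algorithm whose expected cost is at most $64\sqrt{\ln 2n}$ times the optimum.*

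Write each clause as an implication $b_i\to b_j$ with $i,j\in V$, and record it as a directed edge $(i,j)\in E$ of weight $w_{ij}$. Following [1], add a vector $v_0$ that stands for "true", and put
$$d(i,j)=\rho(i,j)-\rho(0,i)+\rho(0,j). \tag{2}$$
The relaxation is
$$
\begin{aligned}
\min\quad&\frac18\sum_{(i,j)\in E}w_{ij}\,d(i,j)\\
\text{s.t.}\quad&\rho(i,j)\le\rho(i,k)+\rho(k,j)&&\forall\, i,j,k\in V\cup\{0\},\\
&|v_i|^2=1&&\forall\, i\in V\cup\{0\},\\
&v_{-i}=-v_i&&\forall\, i\in V.
\end{aligned}
$$
Given an assignment, map the true literals to $v_0$ and the false ones to $-v_0$. Then $d(i,j)$ equals $8$ on violated clauses and $0$ on the others. So the value of the program, denoted $\mathrm{SDP}$, is at most the optimum.

For unit vectors, $d(i,j)=|v_i-v_j|^2+2\langle v_0,v_i-v_j\rangle$. Hence every feasible solution satisfies
$$d(-j,-i)=d(i,j). \tag{3}$$

To account for the direction of the edges, we make one change to the rounding of Section 2: we subtract $\rho(0,i)$ from $f(i)$.

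## 4. TECHNICAL DETAILS

### 4.1 Definitions

In Sections 4.1 and 4.2, $V$ is any set of $N\ge2$ indices with $0\notin V$, and
$$\Lambda=16\sqrt{\ln N}.$$

DEFINITION 3. *An $\ell_2^2$ representation of $V$ is a family of vectors $v_i$, $i\in V\cup\{0\}$, of arbitrary lengths, for which $\rho$ satisfies the triangle inequality.*

For such a family, the function $d$ in (2) is nonnegative.

DEFINITION 4. *A function $f:V\to\mathbb R$ is 1-Lipschitz if $f(i)-f(j)\le\rho(i,j)$ for all $i,j\in V$. A function $h:V\to\mathbb R$ is a potential if $h(i)-h(j)\le d(i,j)$ for all $i,j\in V$.*

The following is immediate from (2).

OBSERVATION 4.1. *If $f$ is 1-Lipschitz, then $h(i)=f(i)-\rho(0,i)$ is a potential.*

### 4.2 Random Potentials

LEMMA 4.2. *Given an $\ell_2^2$ representation of $V$ and a number $\Delta>0$, Algorithm 1 returns a random potential $h$ in expected polynomial time. For all $i,j\in V$ with $\rho(i,j)\ge\Delta$ and every interval $I\subset\mathbb R$ of length $|I|$,*
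$$\Pr\bigl[h(i)-h(j)\in I\bigr]\le\frac{\Lambda}{\Delta}\,|I|.$$

ALGORITHM 1 (RANDOM POTENTIAL).
*Input: an $\ell_2^2$ representation of $V$; a number $\Delta>0$.*
*Output: a potential $h$.*

1. Let $R=2\sqrt{\ln N}$ and $\sigma=\sqrt\Delta/(4R)$.
2. Draw standard Gaussian vectors $g$ until one lies in the convex set
$$K=\{g:\ \langle g,v_i-v_k\rangle\le R\,|v_i-v_k|\ \text{ for all } i,k\in V\}.$$
3. Compute $f(i)=\min_{k\in V}\{\rho(i,k)+\sigma\langle g,v_k\rangle\}$ for all $i\in V$.
4. Return $h(i)=f(i)-\rho(0,i)$.

ANALYSIS. A standard normal variable exceeds $R$ with probability at most $\frac12e^{-R^2/2}=1/(2N^2)$. By the union bound, each draw lies in $K$ with probability at least $1/2$.

*The output is a potential.* Each function $i\mapsto\rho(i,k)+\sigma\langle g,v_k\rangle$ is 1-Lipschitz by the triangle inequality. So is their minimum $f$, and Observation 4.1 applies.

*The minimum is attained nearby.* Let $g\in K$, and let $k$ attain the minimum that defines $f(i)$. Comparing $k$ with the candidate $i$ gives
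$$|v_i-v_k|^2\le\sigma\langle g,v_i-v_k\rangle\le\sigma R\,|v_i-v_k|.$$
Therefore
$$|v_i-v_k|\le\sigma R=\sqrt\Delta/4. \tag{4}$$

*The density is bounded.* Fix $i,j$ with $|v_i-v_j|\ge\sqrt\Delta$, and let $u=(v_i-v_j)/|v_i-v_j|$. Write an unconditioned standard Gaussian vector as $g=z+su$, where $z\perp u$ and $s$ is a standard normal variable independent of $z$. Fix $z$. Since $K$ is convex, the set $J=\{s: z+su\in K\}$ is an interval, possibly empty.

Let $\varphi(s)$ be the value of $h(i)-h(j)$ that steps 3 and 4 give for $g=z+su$. Both $f(i)$ and $f(j)$ are minima of finitely many affine functions of $s$, so $\varphi$ is continuous and piecewise linear. Except at finitely many points, $\varphi'(s)=\sigma\langle u,v_k-v_l\rangle$, where $k$ and $l$ attain the minima for $i$ and $j$. For $s\in J$, inequality (4) gives
$$\varphi'(s)\ \ge\ \sigma\bigl(|v_i-v_j|-|v_i-v_k|-|v_j-v_l|\bigr)\ \ge\ \frac{\sigma\sqrt\Delta}{2}\ =\ \frac\Delta\Lambda .$$
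Thus $\{s\in J:\varphi(s)\in I\}$ has length at most $\Lambda|I|/\Delta$. The density of $s$ is at most $1/\sqrt{2\pi}<1/2$. Averaging over $z$, we get
$$\Pr\bigl[g\in K\text{ and }h(i)-h(j)\in I\bigr]\le\frac{\Lambda|I|}{2\Delta}.$$
Dividing by $\Pr[g\in K]\ge1/2$ proves the lemma. □

### 4.3 Rounding to an Assignment

We return to the set of literals, for which $N=2n$.

ALGORITHM 2 (FINDING AN ASSIGNMENT).
*Input: an instance of MIN 2CNF DELETION.*
*Output: an assignment of expected cost at most $64\sqrt{\ln2n}\cdot\mathrm{SDP}$.*

1. Solve the relaxation of Section 3.
2. Obtain $h$ from Algorithm 1 with $\Delta=4$.
3. For $i=1,\dots,n$, make $b_i$ true if and only if $h(i)>h(-i)$.

ANALYSIS. For $i\in V$ put $x_i=h(i)-h(-i)$, so that $x_{-i}=-x_i$. Since $\rho(i,-i)=4$, Lemma 4.2 gives $\Pr[x_i\in I]\le\Lambda|I|/4$. In particular, almost surely no $x_i$ vanishes, and each literal $b_i$ is true exactly when $x_i>0$.

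Because $h$ is a potential, (3) gives
$$x_i-x_j=\bigl(h(i)-h(j)\bigr)+\bigl(h(-j)-h(-i)\bigr)\le2d(i,j).$$
If the clause $b_i\to b_j$ is violated, then $x_j<0<x_i$, and so $x_i\in[0,2d(i,j)]$. This has probability at most $\Lambda\,d(i,j)/2$. Summing over the clauses, the expected cost is at most $4\Lambda\cdot\mathrm{SDP}=64\sqrt{\ln2n}\cdot\mathrm{SDP}$. □

Theorems 2.1 and 3.1 are now proved.

REMARK 4.1. *If the minimum in (1) were restricted to $k=i$, Algorithm 2 would round by the sign of $\langle 2v_0+\sigma g,v_i\rangle$. This is the form of the MAX 2SAT rounding of Charikar, Makarychev and Makarychev [6]. Minimizing over all $k$ is what makes the bound on the violation probability linear in $d(i,j)$.*

## 5. APPROXIMATING DIRECTED BALANCED SEPARATOR AND DIRECTED SPARSEST CUT

Now $G=(V,E)$ is a directed graph on $n\ge2$ vertices with edge weights $w_{ij}\ge 0$. Thus $N=n$ and $\Lambda=16\sqrt{\ln n}$. All pairs are ordered, and $\sum_{i,j}$ runs over $V\times V$.

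DEFINITION 5. *For $S\subset V$, let $\mathrm{cost}(S)$ be the weight of the edges from $S$ to $\bar S=V\setminus S$. When both sides are nonempty, the expansion of $S$ is $\Phi(S)=\mathrm{cost}(S)/\min(|S|,|\bar S|)$. The cut is $c$-balanced if each side has at least $cn$ vertices.*

THEOREM 5.1 (DIRECTED BALANCED SEPARATOR). *Let $0<c\le1/2$, and suppose that $G$ has a $c$-balanced cut. With probability at least $1/2$, a randomized polynomial-time algorithm finds a $(c/16)$-balanced cut whose cost is $O(\sqrt{\log n}/c)$ times the least cost of a $c$-balanced cut. Its expansion is $O(\sqrt{\log n}/c^2)$ times the least expansion of a $c$-balanced cut.*

THEOREM 5.2 (DIRECTED SPARSEST CUT). *With probability at least $1/2$, a randomized polynomial-time algorithm finds a cut of expansion $O(\sqrt{\log n})\cdot\Phi^*$, where $\Phi^*=\min_S\Phi(S)$.*

Both relaxations minimize $\frac18\sum_{(i,j)\in E}w_{ij}\,d(i,j)$ over $\ell_2^2$ representations of $V$, and we again write $\mathrm{SDP}$ for the minimum. A cut $S$ is represented by $v_i=v_0$ on $S$ and $v_i=-v_0$ on $\bar S$. This representation has value $|v_0|^2\,\mathrm{cost}(S)$ and satisfies $\sum_{i,j}\rho(i,j)=8|v_0|^2|S||\bar S|$.

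- For DIRECTED BALANCED SEPARATOR we require unit vectors and $\sum_{i,j}\rho(i,j)\ge4cn^2$. A $c$-balanced cut $S$ has $|S||\bar S|\ge cn^2/2$, so it is feasible and $\mathrm{SDP}\le\mathrm{cost}(S)$.
- For DIRECTED SPARSEST CUT we require only $\sum_{i,j}\rho(i,j)=4n^2$. A cut $S$ is feasible with $|v_0|^2=n^2/(2|S||\bar S|)\le n/\min(|S|,|\bar S|)$. Hence $\mathrm{SDP}\le n\Phi^*$.

Both algorithms return a level set $S_t=\{i:h(i)>t\}$ of a potential $h$. An edge $(i,j)$ leaves $S_t$ exactly when $h(j)\le t<h(i)$. Writing $y_+=\max(y,0)$, we have
$$\int_{-\infty}^{\infty}\mathrm{cost}(S_t)\,dt=\sum_{(i,j)\in E}w_{ij}\bigl(h(i)-h(j)\bigr)_+\le8\,\mathrm{SDP}. \tag{5}$$
It remains to find a potential whose values are spread out.

COROLLARY 5.3. *Let $h$ be the output of Algorithm 1. With probability at least $1/2$, at least half of the pairs with $\rho(i,j)\ge\Delta$ satisfy $|h(i)-h(j)|>\Delta/(8\Lambda)$.*

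PROOF. By Lemma 4.2, each such pair fails with probability at most $1/4$. Apply Markov's inequality to the number of failures. □

ALGORITHM 3 (DIRECTED BALANCED SEPARATOR).
*Input: a directed graph $G$; a balance parameter $c$.*
*Output: with probability at least $1/2$, a cut as in Theorem 5.1.*

1. Solve the relaxation, and obtain $h$ from Algorithm 1 with $\Delta=2c$.
2. Return the cheapest $(c/16)$-balanced level set of $h$, if there is one.

ANALYSIS. Since $\rho\le4$ and $\sum_{i,j}\rho(i,j)\ge4cn^2$, at least $cn^2/2$ pairs have $\rho(i,j)\ge2c$. Suppose that the event of Corollary 5.3 occurs. Then at least $cn^2/4$ pairs have $|h(i)-h(j)|>c/(4\Lambda)$.

Let $m=\lceil cn/16\rceil$. Let $t_1$ and $t_2$ be the $m$-th smallest and the $m$-th largest values of $h$, counted with multiplicity. At most $2(m-1)<cn/8$ vertices have $h(i)<t_1$ or $h(i)>t_2$, and these vertices belong to fewer than $cn^2/4$ pairs. So some pair with $|h(i)-h(j)|>c/(4\Lambda)$ has both values in $[t_1,t_2]$. Therefore
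$$t_2-t_1>\frac{c}{4\Lambda}. \tag{6}$$
For $t_1\le t<t_2$, both sides of $S_t$ have at least $m$ vertices. By (5) and (6), one of these cuts costs at most $32\Lambda\cdot\mathrm{SDP}/c$.

The expansion of the output is at most $16/(cn)$ times its cost. Every $c$-balanced cut has expansion at least $2\,\mathrm{SDP}/n$. This proves Theorem 5.1. □

REMARK 5.1. *The bound of Lemma 4.2 also holds for $f$, because $f-h$ does not depend on $g$. So the proof of (6) applies to $f$ as well. For unit vectors that satisfy the triangle inequalities and $\sum_{i,j}\rho(i,j)\ge4cn^2$, it gives sets $\{f\le t_1\}$ and $\{f\ge t_2\}$ of size at least $cn/16$, at $\rho$-distance more than $c/(64\sqrt{\ln n})$. This is the ARV structure theorem.*

ALGORITHM 4 (DIRECTED SPARSEST CUT).
*Input: a directed graph $G$.*
*Output: with probability at least $1/2$, a cut as in Theorem 5.2.*

1. Solve the relaxation, and obtain $h$ from Algorithm 1 with $\Delta=1$.
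2. For each $k\in V$, form the two functions $h_k^{\pm}(i)=\pm\rho(i,k)-\rho(0,i)$.
3. Among the nontrivial level sets of these $2n+1$ functions, return one of least expansion.

ANALYSIS. All $2n+1$ functions are potentials, by Observation 4.1. For a function $p:V\to\mathbb R$ with level sets $S_t$, let
$$D(p)=\frac12\sum_{i,j}|p(i)-p(j)|=\sum_{i,j}\bigl(p(i)-p(j)\bigr)_+=\int_{-\infty}^{\infty}|S_t||\bar S_t|\,dt .$$
Suppose that one of our potentials $p$ has $D(p)>0$. Then the algorithm returns a cut; let $\alpha$ be its expansion. Every level set of $p$ satisfies $\mathrm{cost}(S_t)\ge\alpha|S_t||\bar S_t|/n$. Integrating and using (5), we get
$$\alpha\le\frac{8n\cdot\mathrm{SDP}}{D(p)}\le\frac{8n^2}{D(p)}\,\Phi^*. \tag{7}$$

*Case 1: at least $n^2/2$ pairs have $\rho(i,j)\ge1$.* By Corollary 5.3, with probability at least $1/2$,
$$D(h)\ge\frac12\cdot\frac{n^2}4\cdot\frac1{8\Lambda}=\frac{n^2}{64\Lambda}.$$
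Then (7) gives $\alpha\le512\Lambda\,\Phi^*$.

*Case 2: more than $n^2/2$ pairs have $\rho(i,j)<1$.* For some $k\in V$, the function $r(i)=\rho(i,k)$ is less than $1$ on a set $B$ of at least $n/2$ vertices. The triangle inequality gives $4n^2=\sum_{i,j}\rho(i,j)\le2n\sum_i r(i)$, so $\sum_i r(i)\ge2n$. Hence
$$D(r)\ge\sum_{j\in B}\sum_{i\in V}\bigl(r(i)-r(j)\bigr)\ge\frac n2\,(2n-n)=\frac{n^2}2 .$$
Since $h_k^+-h_k^-=2r$ and $D$ is a seminorm, $D(h_k^+)+D(h_k^-)\ge2D(r)$. So one of these two potentials has $D\ge n^2/2$, and (7) gives $\alpha\le16\,\Phi^*$.

This proves Theorem 5.2. □
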